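# How Much Causal Structure Survives Undersampling?

Claude

*Autonomous unpublished manuscript*

## Abstract

A feedback system that is measured too slowly eventually looks like a superclique, whatever its true causal structure. Earlier work bounds when this happens. We ask how much structure is left before it does, and answer by counting the graphs that can be observed. For aperiodic strongly connected systems on $n$ variables undersampled at rate $u$, the surviving information is $\Theta(n^3/(n+u)+n\log n)$ bits at every rate up to $n^2-20n$. For $1\ll u\ll n$, it is asymptotically one quarter of the original $n^2$ bits. The constant comes from a theorem about Boolean matrices: high powers number $2^{(1/4+o(1))n^2}$, as partial orders do. We also show that every such system is indistinguishable from a subsystem with $O(n^3/u+n)$ edges, which limits the number of causal connections that any graph-based learner can certify.

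**Keywords:** Causal learning, time series, undersampling, Boolean matrix powers, enumeration

## 1. Feedback, Information, and Undersampling

The causal graph learned from a time series depends on how often the series is measured. Danks and Plis (2013) described this dependence. They showed that a strongly connected component whose loop lengths have greatest common divisor 1 eventually becomes a *superclique*, in which every possible edge is present. Later algorithms enumerate the true graphs that could explain a given measured graph (Plis et al., 2015; Hyttinen et al., 2016; Abavisani et al., 2023). These results treat one graph at a time, and do not say how much there is to learn at a given rate.

We ask for that quantity. How many feedback structures on $n$ variables can still be told apart when only every $u$th timestep is measured? The logarithm of this number is about $n^2$ at $u=1$. By a theorem of Wielandt (1950), it is zero once $u$ is about $n^2$. Abavisani et al. (2023) remark that only a fraction of all mixed graphs arise from undersampling, but we know of no estimate of the count between these extremes.

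The directed edges of a measured graph form a power of a Boolean matrix, so the closest mathematical results come from that literature. Recognizing powers is NP-complete (Kutz, 2004). A graph that needs more than about $n^2/2$ steps to saturate has only two loop lengths (Lewin and Vitek, 1981). Idempotent matrices are described by order relations (Schein, 1970), which were counted by Kleitman and Rothschild (1970). That count concerns matrices whose powers have already stabilized. We need to count powers long before they stabilize.

Section 2 defines the problem. Section 3 determines the surviving information up to a constant factor, and finds the constant in two ranges of $u$. Section 4 gives consequences for causal search. Our results concern the measured *graph*, assumed to be known without error. Parametric assumptions can reveal more (Gong et al., 2015).

## 2. Representing Undersampled Structures

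We use the compressed graphs of Danks and Plis (2013). The true structure $\mathcal G^1$ is a directed graph on $\mathbf V=\{1,\dots,n\}$, $n\ge2$, with self-loops allowed. An edge $x\to y$ says that $x$ directly causes $y$ one timestep later. Write $x\leadsto_t y$ if $\mathcal G^1$ has a directed walk of exactly $t$ steps from $x$ to $y$. Walks may repeat nodes. This relation is the Boolean power $A^t$ of the adjacency matrix $A$.

The graph $\mathcal G^u$ measured at rate $u$ has two kinds of edges:

- $x\to y$ iff $x\leadsto_u y$;
- $x\leftrightarrow y$, for $x\ne y$, iff $z\leadsto_t x$ and $z\leadsto_t y$ for some node $z$ and some $1\le t<u$.

Call $(A^t,A^{t+1},\dots)$ the *$t$-tail* of $\mathcal G^1$. If every node has a parent, then the two walks defining a bidirected edge can be extended backwards to length $u-1$. In that case, the $(u-1)$-tail determines $\mathcal G^v$ for every $v\ge u$.

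A graph is *primitive* if it is strongly connected and its loop lengths have gcd 1, or equivalently, if some $A^t$ is all ones. These are the components that converge to supercliques. With logarithms to base 2, define

$$I(n,u)=\log\big|\{\mathcal G^u:\mathcal G^1\text{ primitive}\}\big|,\qquad I^+(n,u)=\log\big|\{(\mathcal G^v)_{v\ge u}:\mathcal G^1\text{ primitive}\}\big|.$$

Thus $2^{I(n,u)}$ is the largest number of primitive structures that are pairwise distinguishable at rate $u$. Equivalently, $I(n,u)$ is the maximum, over priors on primitive graphs, of the mutual information between $\mathcal G^1$ and $\mathcal G^u$. The quantity $I^+$ gives the learner every slower rate as well, which can help in individual cases (Solovyeva et al., 2023).

## 3. Counting Measured Graphs

Wielandt's theorem says that $A^t$ is all ones for primitive $A$ and $t\ge(n-1)^2+1$. Hence $I(n,u)=0$ for $u\ge n^2-2n+3$. Our first theorem covers all smaller rates except roughly the last $18n$. All proofs are in the Appendix.

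**Theorem 1** *There are constants $c,C>0$ such that, for all large $n$ and all $1\le u\le n^2-20n$,*

$$\max\Big\{\frac{c\,n^3}{n+u},\ n\log n-Cn\Big\}\ \le\ I(n,u)\ \le\ I^+(n,u)\ \le\ \frac{C\,n^3}{n+u}+n\log n .$$

Once $u$ exceeds the number of variables, the information falls in inverse proportion to $u$. It levels off at $n\log n$ bits, the amount needed to arrange the variables in a ring. Observing all slower rates gains at most a constant factor. The same order of magnitude applies when the rate is known only to be at least $u$, since at most $n^2\,2^{I^+(n,u)}$ measured graphs are then possible.

The upper bound starts from the fact that a graph which has not yet saturated has only $O(n^2/u)$ short return times at a given node. We show that all of its long walks can then be described with $O(1)$ bits per node and return time, plus one distance per node.

For $u\ll n$, Theorem 1 says that a constant fraction of the information survives. The next result, which needs no connectivity assumption, identifies the fraction.

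**Theorem 2** *For every $\varepsilon>0$ there is a $t_*$ such that, for all large $n$, the directed graphs on $n$ nodes have at most $2^{(1/4+\varepsilon)n^2}$ different $t_*$-tails. Consequently, the number of $n\times n$ Boolean matrices that are $u$th powers is $2^{(1/4+o(1))n^2}$ as $\min(n,u)\to\infty$.*

The threshold $t_*$ does not depend on $n$. An individual graph may need about $n^2$ steps to settle, but the count is within $\varepsilon n^2$ bits of that for partial orders after a bounded number of steps.

**Theorem 3** *If $u\to\infty$ and $u/n\to0$, then $I(n,u)$ and $I^+(n,u)$ both equal $(1/4+o(1))n^2$.*

Table 1 collects these results.

| Undersampling rate | Surviving bits $I(n,u)$ |
|---|---|
| $u=1$ | $(1-o(1))\,n^2$ |
| $1\ll u\ll n$ | $(1/4+o(1))\,n^2$ |
| $n\le u\le n^2/\log n$ | $\Theta(n^3/u)$ |
| $n^2/\log n\ll u\le n^2-20n$ | $(1+o(1))\,n\log n$ |
| $u\ge n^2-2n+3$ | $0$ |

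Table 1: Information about a primitive structure after undersampling

Theorem 2 also bounds the number of measured graphs whenever every variable has a parent. At high rates, bidirected edges then add nothing to the leading term. Parentless variables change this conclusion.

**Theorem 4** *If $7$ divides $n$ and $u\ge2$, then the directed graphs on $n$ nodes yield at least $2^{2n^2/7}$ different graphs $\mathcal G^u$.*

Since $2/7>1/4$, the bidirected edges of general graphs can retain quadratically many bits that the directed edges lose.

## 4. Limits on Causal Search

The search algorithm of Danks and Plis (2013) looks for definite features of $\mathcal G^1$. Call an edge *definite* if it belongs to every graph that yields the measured graph at rate $u$. Allowing other rates can only shrink this set. The next theorem shows that slow measurements always have a sparse explanation, so few edges can be definite.

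**Theorem 5** *For every primitive $\mathcal G^1$ and every $u$, there is a primitive spanning subgraph $\mathcal H^1$ with at most $144n^3/u+6n$ edges such that $\mathcal H^v=\mathcal G^v$ for all $v\ge u$. Conversely, for all large $n$ and every $u$, some primitive $\mathcal G^1$ requires $\Omega(n^3/(n+u)+n)$ edges in any such subgraph, even if only $\mathcal H^u=\mathcal G^u$ is demanded.*

Algorithm 1 finds such a subgraph in polynomial time.

> **Algorithm 1: Pruning an explanation**
>
> **Input:** primitive $\mathcal G^1$, rate $u$
>
> 1. Set $\mathcal H^1\leftarrow\mathcal G^1$.
> 2. For each edge $e$ in turn, let $\mathcal F^1=\mathcal H^1-e$. If $\mathcal F^1$ is primitive and $\mathcal F^v=\mathcal G^v$ for all $u\le v\le n^2$, set $\mathcal H^1\leftarrow\mathcal F^1$.
> 3. Return $\mathcal H^1$.

**Corollary 6** *The output of Algorithm 1 has at most $144n^3/u+6n$ edges. The same bound holds for the number of definite edges of a primitive graph, and so for the size of any primitive graph that is uniquely determined by $\mathcal G^u$.*

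## 5. Conclusion

Undersampling removes three quarters of the information in feedback structures early, and the last quarter survives until the rate is comparable to the number of variables. It then decays as $n^3/u$, down to $n\log n$ bits that last almost until Wielandt's bound. These results are asymptotic, and we have not optimized the constants. We have not determined the leading constant for a fixed rate such as $u=2$, or in the range $n\le u\le n^2/\log n$. We also do not know whether $2/7$ is optimal at high rates, or whether the bound on definite edges is attained.

## Supplementary Information: Appendix A. Proofs of theorems

Constants in $O(\cdot)$ are absolute. Besides Menger's theorem and the integrality of the bipartite matching polytope, we use three published results.

- **Erdős and Graham (1972).** If $0<a_1<\dots<a_m$ have gcd 1 and $m\ge2$, then every integer above $2a_{m-1}\lfloor a_m/m\rfloor-a_m$ is a nonnegative integer combination of them. In particular, this holds for every integer at least $2a_m^2/m$.
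- **Kleitman and Rothschild (1970).** There are $2^{K^2/4+o(K^2)}$ reflexive transitive relations on $K$ labelled points.
- **Shearer's inequality (Chung et al., 1986).** Suppose that each coordinate of a random vector lies in at least a fraction $q$ of a family of coordinate sets. Then its entropy is at most $1/q$ times the average entropy of its restrictions to those sets.

For Lemmas 7–9, let $\mathcal G^1$ be primitive and fix the node $o=1$. Let $\varphi(x)$ be the distance from $o$ to $x$, and $\psi(x)$ the distance from $x$ to $o$. Put

$$D=\{t:1\le t\le3n,\ o\leadsto_t o\},\qquad m=|D|.$$

**Lemma 7** *(a) If $x\leadsto_t y$ and $1\le t\le n$, then $\varphi(x)+t+\psi(y)\in D$. (b) Every closed walk of positive length is longer than $n/(m+1)$. (c) $A^t$ is all ones for $t\ge18n^2/m+2n$.*

**Proof** For (a), walk from $o$ to $x$, on to $y$, and back to $o$. For (b), a closed walk of length $g\le n/(m+1)$ would give $m+1$ elements of $D$, by (a) with $t=g,2g,\dots,(m+1)g$.

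For (c), note that $m\ge3$, since $o$ lies on a simple loop. If a simple loop through $x$ has length $g$, then $\varphi(x)+\psi(x)$ and $\varphi(x)+\psi(x)+g$ both lie in $D\cup\{0\}$. So $\gcd D$ divides every loop length and equals 1. By Erdős–Graham, $o\leadsto_t o$ for all $t\ge18n^2/m$. Any node reaches $o$, and is reached from $o$, in fewer than $n$ steps. ■

We next use consistent tie-breaking, as in the study of distance preservers (Coppersmith and Elkin, 2006). A walk is *canonical* if its node sequence is lexicographically first among walks with the same endpoints and length. Every segment of a canonical walk is canonical.

Let $s=\lceil n/2\rceil$. An *out-stub* based at $x$ consists of the first $s$ steps of a canonical walk of length $n$ starting at $x$. An *in-stub* based at $x$ consists of the last $s$ steps of a canonical walk of length $n$ ending at $x$. A *base segment* is an initial segment of an out-stub or a final segment of an in-stub.

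**Lemma 8** *(a) Each node is the base of at most $2m$ out-stubs and $2m$ in-stubs. (b) In a canonical walk of length $L\ge2n$, every segment of length at most $s$ is a base segment of some stub.*

**Proof** (a) Fix $x$. By Lemma 7(a), at most $nm$ pairs $(y,t)$ satisfy $x\leadsto_t y$ and $s\le t\le n$. There are more than $n/2$ such values of $t$, so one of them admits at most $2m$ nodes $y$. The first $t$ steps of a canonical walk from $x$ are determined by its node at time $t$. In-stubs are symmetric.

(b) Let the segment run from time $i$ to time $j$. If $i+n\le L$, use the $n$ steps starting at time $i$. Otherwise $j\ge i>L-n\ge n$, so use the $n$ steps ending at time $j$. ■

Listing the edges used by stubs would cost $O(nm\log(4n/m))$ bits. The next lemma removes the logarithmic factor, at the price of an additive $n\log n$. Sampling nodes to hit long walks is a device of Ullman and Yannakakis (1991).

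**Lemma 9** *For every integer $M\ge1$, the primitive graphs with $m\le M$ have at most $n^n2^{O(nM)}$ different $2n$-tails.*

**Proof** Put $k=\lfloor n/(M+1)\rfloor\le s$. If $k$ is below an absolute constant, then $n^2=O(nM)$ and there is nothing to prove. So assume that $k$ is large.

There are at most $n^n$ choices for $\varphi$ and $2^{3n}$ for $D$. Given these, there are at most $(M+1)^n$ choices for $\psi$, because $\varphi(x)+\psi(x)\in D\cup\{0\}$. Fix $(\varphi,\psi,D)$, and choose one graph with these data for each tail that occurs. It suffices to show that there are $2^{O(nM)}$ chosen graphs.

A *fact* is a triple $(x,y,t)$ with $x\leadsto_t y$. Each segment of a walk gives a fact. We will record a small set of facts that determines the tail.

*Step 1: random choices shared by all the graphs.* Make each node a *hub* independently with probability $\theta=k^{-1/2}$. For each node $x$, form two lists:

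- all $(x,y,t)$ with $y$ a hub, $1\le t\le s$, and $\varphi(x)+t+\psi(y)\in D$;
- all $(y,x,t)$ with $y$ a hub, $1\le t\le s$, and $\varphi(y)+t+\psi(x)\in D$.

Put each list in uniformly random order. If there are at most $8\theta n$ hubs, then each list has at most $8\theta nM$ entries.

*Step 2: the record.* Consider one chosen graph. It has at most $4nM$ stubs. Number the nodes of each stub $w_0,\dots,w_s$ from its base, so that in-stubs are read backwards. Call a stub *rich* if at least $\theta s/2$ of the positions $1,\dots,s$ hold hubs, and *poor* otherwise. Call it *bare* if none of $w_1,\dots,w_{k-1}$ is a hub. Record the following facts.

- **(R1)** For each stub that is poor or based at a hub: the base segment reaching the first hub among $w_1,\dots,w_k$, if there is one.
- **(R2)** For each bare stub: each of the $k$ edges nearest its base.
- **(R3)** For each rich stub: among the base segments reaching a hub $w_i$ with $i\ge1$, the one whose fact comes first in the appropriate list. These facts are all listed, by Lemma 7(a).

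*Step 3: the record determines the tail.* Call a fact *derivable* if it is obtained by chaining recorded facts and adding their lengths. Chaining gives only true facts. So it suffices to derive the fact given by any canonical walk $W$ of length $L\ge2n$.

First, a segment of $W$ of length at least $k$ with no interior hub is derivable. Each of its edges lies in a subsegment of length $k$ with no interior hub. By Lemma 8(b), that subsegment is a base segment of a stub. The stub is bare, so (R2) records the edge. We may therefore assume that $W$ has an interior hub.

Second, the segment between two consecutive hub positions of $W$ is derivable. If its length is at least $k$, we have just shown this. Otherwise it is a base segment of a stub based at a hub, and (R1) records it.

Third, the first $s$ steps of $W$ form an out-stub. If it is rich, (R3) gives the segment from time 0 to a hub position $i$ with $1\le i\le s$. If it is poor, let $i$ be the first interior hub position of $W$. The segment up to $i$ is then given by (R1) when $i\le k$, and by the first observation otherwise.

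Symmetrically, the segment from some interior hub position $j$ to time $L$ is derivable, where either $j\ge L-s$ or $j$ is the last interior hub position. In every case $i\le j$. The second observation joins $i$ to $j$, so $W$ is derivable.

*Step 4: the record is often small.* By Lemma 7(b), repeated visits to a node are more than $k$ steps apart. So a node fills at most $2s/k$ of the positions $1,\dots,s$ of a stub. The number of those positions holding hubs has mean $\theta s$ and variance at most $2\theta s^2/k$. By Chebyshev's inequality, a stub is poor with probability at most $8/(\theta k)=8\theta$. The expected number of facts from (R1) and (R2) is thus at most

$$4nM\big(9\theta+k(1-\theta)^{k-1}\big)\le40\,\theta nM.$$

Now condition on any hub set of size at most $8\theta n$. A rich stub offers $Y\ge\theta n/4$ entries in a list of length $N\le8\theta nM$. The first of them has expected rank $(N+1)/(Y+1)\le N/Y\le32M$. So the ranks used in (R3) have expected sum at most $128nM^2$.

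By Markov's inequality, the following all hold with probability at least $1-\frac18-\frac18-\frac14=\frac12$:

- there are at most $8\theta n$ hubs;
- (R1) and (R2) record at most $Q=320\,\theta nM$ facts;
- the ranks used in (R3) sum to at most $512nM^2$.

Fix hubs and list orders for which these bounds hold for at least half of the chosen graphs.

*Step 5: counting small records.* The facts from (R1) and (R2) have length at most $k$, so they lie among $n^2k$ triples. Since $n<4kM$, the number of possible sets of such facts is at most

$$(en^2k/Q)^Q\le k^{5Q/2}=2^{O(nM)}.$$

The facts from (R3) are specified by $2n$ finite sets of positive ranks, with total sum at most $512nM^2$. Weighting each such tuple by $e^{-(\text{sum})/M}$ shows that their number is at most

$$e^{512nM}\prod_{i\ge1}\big(1+e^{-i/M}\big)^{2n}\le e^{514nM}.$$

By Step 3, different chosen graphs have different records. ■

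Let $\rho_t$ be the largest number of walks of length $t$ that occupy different nodes at each time $0,\dots,t$. Clearly $n=\rho_0\ge\rho_1\ge\cdots$. The last lemma is a weak form of a theorem of Poljak (1989), with a short proof for completeness.

**Lemma 10** *For any directed graph, any $T\ge1$ and any $0<\delta<1$, there is a permutation $\sigma$ of a set $\mathbf P\subseteq\mathbf V$ such that $|\mathbf P|\ge\rho_T-\delta n$ and at most $n/(\delta T)$ of the pairs $(p,\sigma p)$ are non-edges.*

**Proof** Close each of the $\rho_T$ walks with one extra step from its end to its start. Weight each ordered pair of nodes by the number of steps using it, divided by $T+1$. At each node, incoming and outgoing weights are equal and at most 1. The total weight is $\rho_T$, and non-edges carry at most $\rho_T/T$.

Add a separate dummy pair $(v,v)$ at each node, weighted to bring both sums to 1. This gives a fractional perfect matching in a bipartite multigraph, which is an average of perfect matchings. Without its dummy pairs, each matching is a permutation $\sigma$ of a set $\mathbf P$. Let $f$ be its number of non-edges. By averaging, one matching has $|\mathbf P|-\delta Tf\ge(1-\delta)\rho_T\ge0$. Both claims follow. ■

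**Theorem 1** *For large $n$ and $1\le u\le n^2-20n$, we have $\max\{cn^3/(n+u),\,n\log n-Cn\}\le I(n,u)\le I^+(n,u)\le Cn^3/(n+u)+n\log n$.*

**Proof** *Upper bound.* For $u\le6n$, the trivial bound $I^+\le n^2$ suffices. For $u>6n$, put $M=\lceil36n^2/u\rceil$, so that

$$u-1\ge18n^2/M+2n.\tag{1}$$

By Lemma 7(c), all graphs with $m\ge M$ have the same $(u-1)$-tail. Lemma 9 counts the tails of the others. Finally, $nM\le37n^3/u$ because $u\le n^2$.

*First lower bound.* Put $g=\lfloor n/2\rfloor$ and $K=\lfloor g^2/(8(g+u))\rfloor$, and suppose that $K\ge4$. Take a ring $i\to i+1$ on $\mathbb Z_g$ and a set $\mathbf X$ of $n-g$ other nodes. For each $x\in\mathbf X$, choose a set

$$\{K,K+1\}\subseteq T_x\subseteq\{K,\dots,2K-1\},$$

and add the edges $0\to x$ and $x\to\tau+2$ for $\tau\in T_x$. The graph is strongly connected and has loops of lengths $g-K$ and $g-K-1$. So it is primitive.

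Assign position 1 to every node of $\mathbf X$. Each step advances the position by 1 modulo $g$, except that a step out of $\mathbf X$ advances it by $1+\tau$. A walk of length $u$ from $x$ therefore ends at position $1+u+\tau_1+\dots+\tau_j$, where $j\ge1$ and $\tau_1\in T_x$. Steps out of $\mathbf X$ are at least $g-2K\ge g/2$ apart. Hence

$$\tau_1+\dots+\tau_j<2K(1+2u/g)\le g/2.$$

If $j\ge2$, this sum is at least $2K$. So for $K\le\tau<2K$, every walk of length $u$ from $x$ to the ring node $1+u+\tau$ starts with the edge $x\to\tau+2$. If that edge is present, following the ring gives such a walk. Thus $\mathcal G^u$ determines every $T_x$, and

$$I(n,u)\ge(K-2)(n-g)=\Omega\big(n^3/(n+u)\big).$$

*Second lower bound.* Suppose that $10n\le u\le n^2-20n$. Take Wielandt's graph: a ring on $\mathbb Z_n$ with the extra edge $n-1\to1$. A walk of length $u$ from $a\in\{0,\dots,n-1\}$ that uses the extra edge $j$ times ends at $a+u+j$. The possible values are $0\le j\le\lfloor(u-1+a)/(n-1)\rfloor$.

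Put $J=\lfloor(u-1)/(n-1)\rfloor$, so that $10\le J\le n-19$. The child set of $a$ in $\mathcal G^u$ differs in at most one element from the arc $\{a+u,\dots,a+u+J\}$. Ring neighbors therefore have child sets that differ in at most 4 elements. Nodes at ring distance at least 4 have child sets that differ in at least 6.

Join two nodes if their child sets differ in at most 4 elements. The resulting graph is connected, has maximum degree at most 6, and is preserved by every automorphism of $\mathcal G^u$. So $\mathcal G^u$ has at most $n6^{n-1}$ automorphisms. Relabelling the nodes gives

$$I(n,u)\ge\log\frac{n!}{n6^{n-1}}=n\log n-O(n).$$

If $u<10n$, the first bound applies and exceeds $n\log n$. If $K<4$, then $n^3/(n+u)=O(n)$ and the second bound applies. ■

**Theorem 2** *For every $\varepsilon>0$ there is a $t_*$ such that, for large $n$, there are at most $2^{(1/4+\varepsilon)n^2}$ different $t_*$-tails. The $u$th powers number $2^{(1/4+o(1))n^2}$ as $\min(n,u)\to\infty$.*

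**Proof** Fix a small $\delta>0$ with $1/\delta$ an integer. From an arbitrary graph we extract a nearly transitive relation $Z$. We show that $Z$ nearly determines the tail, and then count the possible $Z$.

*Step 1: disjoint trajectories.* Let $\Lambda=2\cdot4^{2/\delta}/\delta^2$. Since $\rho_t$ is nonincreasing, some $t_0=\Lambda^j$ with $0\le j<1/\delta$ satisfies $\rho_{t_0}-\rho_{\Lambda t_0}\le\delta n$. Apply Lemma 10 with $T=\Lambda t_0$.

Put $h=4^{2/\delta}t_0$. Let $\mathbf R$ be the set of $p\in\mathbf P$ such that $\sigma^ip\to\sigma^{i+1}p$ is an edge for all $-h\le i<h$. Each non-edge excludes at most $2h$ nodes, so

$$|\mathbf P\setminus\mathbf R|\le\frac{2hn}{\delta T}=\delta n,\qquad\rho_{t_0}\le|\mathbf R|+3\delta n.\tag{2}$$

*Step 2: a stable scale.* For $0\le r\le h$ and $-h\le i\le j\le h$, define

$$\begin{aligned}
\mathrm{In}_r&=\{(a,p)\in\mathbf V\times\mathbf R: a\leadsto_r\sigma^rp\},\\
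\mathrm{Out}_r&=\{(p,b)\in\mathbf R\times\mathbf V:\sigma^{-r}p\leadsto_r b\},\\
Q_{i,j}&=\{(p,q)\in\mathbf R\times\mathbf R:\sigma^ip\leadsto_{j-i}\sigma^jq\}.
\end{aligned}$$

Walks can be extended along trajectories of $\sigma$. So $\mathrm{In}_r$ and $\mathrm{Out}_r$ grow with $r$, and $Q_{i,j}$ grows with the interval $[i,j]$. On $\mathbf R\times\mathbf R$, the relations $\mathrm{In}_r$ and $\mathrm{Out}_r$ equal $Q_{0,r}$ and $Q_{-r,0}$, respectively.

Since $|\mathrm{In}_r|+|\mathrm{Out}_r|\le2n^2$, some $r=4^it_0$ with $0\le i<2/\delta$ satisfies

$$|\mathrm{In}_{4r}\setminus\mathrm{In}_r|+|\mathrm{Out}_{4r}\setminus\mathrm{Out}_r|\le\delta n^2.\tag{3}$$

Fix this $r$, and note that $4r\le h\le\Lambda^{1/\delta}$.

Let $e(t)$ count the pairs $(p,q)\in\mathbf P\times\mathbf P$ with $p\leadsto_t q$. Because $\sigma$ permutes $\mathbf P$, (2) gives

$$e(j-i)-2\delta n^2\le|Q_{i,j}|\le e(j-i).$$

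With (3), this yields $e(4r)\le e(r)+3\delta n^2$. If $[i,j]\subseteq[-2r,2r]$ and $j-i\ge r$, then $Q_{i,i+r}\subseteq Q_{i,j}\subseteq Q_{-2r,2r}$. Each such $Q_{i,j}$ therefore differs from $Q_{-2r,2r}$ in at most $5\delta n^2$ pairs.

Put $Z=\mathrm{In}_r\cup\mathrm{Out}_r$. Up to $O(\delta n^2)$ pairs, $Z$ agrees with:

- any relation between $\mathrm{In}_r$ and $\mathrm{In}_{4r}$, on $\mathbf V\times\mathbf R$;
- any relation between $\mathrm{Out}_r$ and $\mathrm{Out}_{4r}$, on $\mathbf R\times\mathbf V$;
- any $Q_{i,j}$ as above, on $\mathbf R\times\mathbf R$.

*Step 3: $Z$ is nearly transitive.* A *violation* is a triple of distinct nodes $(x,y,z)$, at least two of them in $\mathbf R$, with $(x,y),(y,z)\in Z$ and $(x,z)\notin Z$. Concatenating walks gives

$$\begin{aligned}
(a,p)\in\mathrm{In}_r,\ (p,q)\in Q_{r,2r}&\ \Rightarrow\ (a,q)\in\mathrm{In}_{2r},\\
(p,q)\in Q_{-2r,-r},\ (q,b)\in\mathrm{Out}_r&\ \Rightarrow\ (p,b)\in\mathrm{Out}_{2r},\\
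(p,b)\in\mathrm{Out}_r,\ (b,q)\in\mathrm{In}_r&\ \Rightarrow\ (p,q)\in Q_{-r,r}.
\end{aligned}$$

These cover the three ways of placing two nodes of $\mathbf R$ in a triple. Every violation thus contains one of the $O(\delta n^2)$ pairs on which $Z$ disagrees with a displayed relation. So there are $O(\delta n^3)$ violations.

*Step 4: recovering the tail exactly.* Unroll the graph in time. By Menger's theorem, there is a set of $\rho_r$ timed nodes $(v,\tau)$, with $r\le\tau\le2r$, that meets every walk from time $r$ to time $2r$. For $t\in\{3r,3r+1\}$, the relation $A^t$ is exactly the union, over this cut, of the rectangles

$$\{a:a\leadsto_\tau v\}\times\{b:v\leadsto_{t-\tau}b\}.$$

The trajectories $(\sigma^ip)_{r\le i\le2r}$, for $p\in\mathbf R$, are disjoint walks in the unrolled graph. Choose a cut node $(\sigma^{\tau(p)}p,\tau(p))$ on each. Since $\rho_r\le\rho_{t_0}$, (2) leaves at most $3\delta n$ other cut nodes. Also, at most $\delta n$ nodes $p\in\mathbf R$ have $\sigma^tp\notin\mathbf R$. Write out the rectangles for both kinds of exception in full, using $O(\delta n^2)$ bits.

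For each remaining $p$, the left side of its rectangle is column $p$ of $\mathrm{In}_{\tau(p)}$. The right side is row $\sigma^tp$ of $\mathrm{Out}_{t-\tau(p)}$. Both subscripts lie in $[r,4r]$, and $p\mapsto\sigma^tp$ is injective. By Step 2, all these sides together differ from the corresponding columns and rows of $Z$ in $O(\delta n^2)$ entries.

Given $r$, $\mathbf R$ and $Z$, we can therefore specify both $A^{3r}$ and $A^{3r+1}$ exactly with

$$O\big(\delta\log(1/\delta)\big)\,n^2+O(n\log n)$$

bits. The last term pays for the remaining nodes $p$ and their images $\sigma^tp$. Every integer at least $9r^2$ is a nonnegative integer combination of $3r$ and $3r+1$. So these two matrices determine the $t_*$-tail for $t_*=9\Lambda^{2/\delta}$.

*Step 5: counting $Z$.* Fix $r$ and $\mathbf R$, in at most $2^n\Lambda^{1/\delta}$ ways. Choose $Z$ uniformly among the relations that obey the bound of Step 3 and whose pairs all meet $\mathbf R$. For a set $S$ of $K$ nodes, let $Z_S$ be the restriction of $Z$ to pairs of distinct nodes in $S$. Let $\beta_S$ be the probability that $S$ contains a violation. The average of $\beta_S$ over $S$ is $O(\delta K^3)$.

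Suppose that $S$ contains no violation. Consider a shortest $Z_S$-path $x_0,\dots,x_\ell$ between two distinct nodes, with $x_0\in\mathbf R$. If $\ell\ge2$, then one of $x_1,x_2$ is in $\mathbf R$. Hence $(x_0,x_2)\in Z$, which shortens the path. So $\ell=1$, and the same holds if $x_\ell\in\mathbf R$. Thus $Z_S$ is recovered from its reflexive transitive closure by keeping the pairs of distinct nodes that meet $\mathbf R$.

By Kleitman–Rothschild, $Z_S$ has entropy at most $1+K^2/4+o(K^2)+\beta_SK^2$. Each pair of distinct nodes lies in a fraction $K(K-1)/(n(n-1))$ of the sets $S$. Shearer's inequality, with $n$ extra bits for the diagonal, bounds the logarithm of the number of possible $Z$ by

$$n+\big(\tfrac14+\eta_K+O(\delta K^3)\big)n^2,$$

where $\eta_K\to0$ as $K\to\infty$. Take $K$ large, then $\delta$ small, then $n$ large. Together with Step 4, this proves the first claim.

For the second claim, only a lower bound remains. Split $\mathbf V$ evenly into $\mathbf X$ and $\mathbf Y$. Take all self-loops and any set of edges from $\mathbf X$ to $\mathbf Y$. Each of these $2^{\lfloor n^2/4\rfloor}$ matrices is its own $u$th power. ■

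**Theorem 3** *If $u\to\infty$ and $u/n\to0$, then $I(n,u)$ and $I^+(n,u)$ both equal $(1/4+o(1))n^2$.*

**Proof** Every node of a primitive graph has a parent, so Theorem 2 gives the upper bound.

For the lower bound, take a path $z_1\to\dots\to z_u$ and split the other nodes evenly into $\mathbf X$ and $\mathbf Y$. Give each node of $\mathbf X\cup\mathbf Y$ a self-loop. Add $y\to z_1$ for all $y\in\mathbf Y$ and $z_u\to x$ for all $x\in\mathbf X$. Among the edges from $\mathbf X$ to $\mathbf Y$, include all those leaving a fixed $x_0$ or entering a fixed $y_0$, and choose the rest freely.

The graph is primitive. A walk from $\mathbf X$ to $\mathbf Y$ through the path is longer than $u$. So for $x\in\mathbf X$ and $y\in\mathbf Y$, we have $x\leadsto_u y$ iff $x\to y$ is an edge. Hence $I(n,u)\ge(n-u)^2/4-O(n)$. ■

**Theorem 4** *If $7$ divides $n$ and $u\ge2$, then there are at least $2^{2n^2/7}$ different graphs $\mathcal G^u$.*

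**Proof** Split $\mathbf V$ into $\mathbf X,\mathbf X',\mathbf P,\mathbf Y$, of sizes $n/7$, $n/7$, $3n/7$ and $2n/7$. Add a perfect matching $x\to x'$ from $\mathbf X$ to $\mathbf X'$, and self-loops on $\mathbf P$. Freely choose the edges from $\mathbf X$ to $\mathbf P\cup\mathbf Y$, from $\mathbf X'$ to $\mathbf P$, and from $\mathbf P$ to $\mathbf Y$. There are $(5+3+6)n^2/49=2n^2/7$ free edges.

The last two groups appear unchanged among the directed edges of $\mathcal G^u$. The only walk of positive length ending at $x'$ is $x\to x'$. So for $v\in\mathbf P\cup\mathbf Y$, we have $x'\leftrightarrow v$ in $\mathcal G^u$ iff $x\to v$ in $\mathcal G^1$. This recovers the first group. ■

**Theorem 5** *Every primitive $\mathcal G^1$ has a primitive spanning subgraph with at most $144n^3/u+6n$ edges and the same measured graphs at all rates $v\ge u$. Some graphs require $\Omega(n^3/(n+u)+n)$ edges even at the single rate $u$.*

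**Proof** If $u\le6n$, keep the whole graph. Otherwise put $M=\lceil36n^2/u\rceil$, so that (1) holds.

Suppose that $m<M$. Keep the edge at the base of each stub. By Lemma 8, this keeps at most $4nM$ edges, including every edge of every canonical walk of length at least $2n$. The $2n$-tail is unchanged. So the subgraph is primitive and has the required measured graphs.

Suppose instead that $m\ge M$. Keep $M$ closed walks through $o$ with different lengths in $D$, together with a spanning in-tree and a spanning out-tree rooted at $o$. This subgraph is strongly connected.

If its period is $d>1$, it has $d$ cyclic classes. As $\mathcal G^1$ is primitive, some edge of $\mathcal G^1$ fails to lead from one class to the next. Adding that edge reduces the period to a proper divisor. After at most $\log n$ additions, we have a primitive subgraph with at most $3nM+3n$ edges. By Lemma 7(c) and (1), both it and $\mathcal G^1$ give the superclique at every rate $v\ge u$.

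Both edge counts are at most $144n^3/u+6n$.

For the converse, use the first construction in the proof of Theorem 1, with every $T_x=\{K,\dots,2K-1\}$. We showed there that each of the $K(n-g)$ edges out of $\mathbf X$ is needed for some edge of $\mathcal G^u$. This suffices when $K\ge4$. When $K<4$, we have $n^3/(n+u)=O(n)$, and strong connectivity alone requires $n$ edges. ■

**Corollary 6** *The output of Algorithm 1, and the set of definite edges, each have at most $144n^3/u+6n$ edges.*

**Proof** All primitive graphs give the superclique at rates $v\ge n^2$, so the output matches $\mathcal G^v$ for every $v\ge u$. Suppose that a proper primitive spanning subgraph of the output did so too, and let $e$ be an edge of the output that it omits. When $e$ was tested, $\mathcal F^1$ lay between that subgraph and $\mathcal G^1$. Primitivity and measured edges are both preserved by adding edges, so $e$ would have been deleted, a contradiction.

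Theorem 5, applied to the output, now gives the bound. Every definite edge belongs to the output. ■
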